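# Combining Expert Advice When the Best Expert Depends on the History

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a reactive environment, the method of de Farias and Megiddo earns any long-run average reward that a single expert can guarantee from every history. We show that the two quantifiers can be exchanged. Without further assumptions, a new method almost surely earns any average reward that, from every history, some expert can guarantee. The suitable expert may change at every stage, and its guarantee need only hold in expectation. The gain over the earlier method can be nearly the whole range of rewards.

We also determine the optimal rate of convergence, including its constant. With rewards in $[0,1]$, $r$ experts that may be started afresh, and guaranteed level $\mu$, the minimax shortfall after $T$ stages is asymptotic to $(1-\mu)\ln r/\ln T$. If the suitable expert may depend on the horizon as well as on the history, the corresponding value cannot be learned.

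**Keywords:** experts algorithms, reactive environments, long-run average reward, randomized stopping, minimax rates.

## 1. Introduction

A firm that serves one customer for years has a few standard ways of handling the relationship. After a quarrel, only concessions may work. After many concessions, only firmness may work. Possibly no policy succeeds in every situation, although in every situation some policy does. Keeping a score for each policy is then of little use, because each experiment changes the situation.

De Farias and Megiddo (2006) studied how to combine such policies, or experts, when the environment reacts to the agent. Let $F_e(h,s)$ be the expected average reward from following expert $e$ for $s$ stages after history $h$. Their main result is that their exploration-exploitation method, EEE, almost surely earns in the long run at least

$$\lim_{m\to\infty}\ \max_e\ \inf_h\ \inf_{s\ge m}F_e(h,s). \tag{1}$$

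We replace (1) by the *collective value*

$$\mu^*=\lim_{m\to\infty}\ \inf_h\ \max_e\ \inf_{s\ge m}F_e(h,s). \tag{2}$$

**The demanding customer.** Suppose that the actions are the integers modulo 3, with one expert for each constant action. The customer pays 1 if the firm's latest change of action was an increase by one, and 0 otherwise. Every expert earns nothing after some history, so (1) equals 0. From any history, moving up by one and staying there earns 1 forever, so $\mu^*=1$.

In this example success is visible at once. In general it is not. An expert that is suitable now may be unsuitable one stage later, so its rewards need not obey a law of large numbers. It may pass through a slump of any length, and an unsuitable expert may imitate it until then. Our method therefore dismisses the current expert at random, with a probability roughly proportional to its latest loss divided by its time in charge.

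We prove three things. First, the method attains $\mu^*$ almost surely, and even a larger value computed along the realized play (Theorem 4). Second, its rate of convergence is optimal, including the leading constant (Corollary 8). Third, the maximum in (2) cannot be moved past the remaining infimum (Theorem 9).

Other work has refined the comparison with a fixed expert. Poland and Hutter (2005) obtain rates for countably many experts. Arora et al. (2012) bound policy regret, also against competitors with few switches, when the environment has bounded memory. Azar et al. (2013) obtain regret $\tilde O(\sqrt T)$ in Markov decision processes in which the best expert induces a unichain.

Two papers are closer to ours. Ryabko and Hutter (2008) allow a recovery policy that depends on the history, and a recovery cost that grows sublinearly. They require a known countable family of environments and a tail bound on the rewards. We require neither, but we do need a finite list of candidate policies. In the hidden bandit problem of Feige et al. (2014), a switch reaches a reference arm only with some probability, and the optimal average regret is inverse polylogarithmic. They also use randomized, reward-dependent switching. Their reference rewards are fixed in advance, whereas here every reward may depend on the entire play.

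Several ingredients of our method are familiar. Aspiration levels go back to Simon (1955), and switching with a probability governed by the latest loss appears in Geulen et al. (2010). The proof of Theorem 1 can be read as proportional betting in the sense of Kelly (1956).

Section 2 gives the method, and Section 3 its basic bounds. Section 4 discusses the collective value, and Section 5 shows that it is attained. Section 6 determines the optimal rate, and Section 7 rules out two further extensions. Proofs are in the appendices.

## 2. The Tenure Method

Let $h_t=(a_1,b_1,\dots,a_{t-1},b_{t-1})$ be the history before stage $t$. In stage $t$ the agent picks an action $a_t$. Simultaneously the environment draws a state $b_t$ from an unknown distribution $\pi(h_t)$. The action and state sets are finite. The reward is $R(a_t,b_t)\in[0,1]$ and the *loss* is $\ell_t=1-R(a_t,b_t)$. We write $M(T)$ for the average reward in the first $T$ stages.

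There are $r$ experts. Once engaged, an expert recommends randomized actions as a function of the history. It may also use the stage at which it was engaged, as does an automaton started afresh. An expert that ignores this stage is called *plain*. The experts of de Farias and Megiddo are plain, so all our upper bounds hold in their model.

The parameters of the method are integers $m,N\ge1$ and $J\ge2$, and a number $D>0$. The method maintains a *level* $\lambda$, the loss per stage that it currently tolerates. It uses $r+1$ kinds of phase.

- **Fixed phase of expert $e$.** Engage $e$ and follow it for $N$ stages.
- **Trial phase.** Engage a uniformly random expert. If the loss in its $n$th stage is $\ell$, end the phase after that stage with probability
$$\frac{\ell}{1+\lambda(m+n)}.$$
End the phase after $N$ stages in any case.

**The Tenure Method:**

1. Set $\lambda=1/J$.
2. For each of the $r+1$ kinds of phase in turn, hold a *session*. A session repeats phases of that kind until, at the end of a phase, the sum of $\ell_t-\lambda-1/J$ over the session exceeds $D$.
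3. Increase $\lambda$ by $1/J$ and return to step 2.

A session at level 1 never ends, so there are at most $(r+1)J$ sessions. The choice of experts uses only the rewards actually received. Throughout, we write $K=1+N/m$.

## 3. Performance Bounds for Phases and Sessions

Call a phase at level $\lambda$ *sound* if the sum of $\ell_t-\lambda$ over the phase has nonpositive expectation, conditional on everything before the phase.

Suppose that expert $e$ is engaged at history $h$ and followed without interruption, with losses $\ell^{(1)},\ell^{(2)},\dots$. Define

$$\Lambda_e(h)=\mathbf E\sum_{n=1}^N\frac{\ell^{(n)}}{m+n}.$$

The first theorem shows that one good expert makes a trial phase sound, whatever the others do.

**Theorem 1** *A trial phase at level $\lambda$ that begins at history $h$ is sound if*

$$\lambda\ln(K/r)\ \ge\ \min_e\Lambda_e(h)+\frac1m .$$

Informally, an expert with loss rate $\ell$ survives the whole phase with probability about $K^{-\ell/\lambda}$. If $\ell<\lambda$, these rare long tenures pay for all the short unsuccessful ones.

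The second theorem passes from phases to the whole play.

**Theorem 2** *(i) If the level does not exceed $\lambda$ in the first $T$ stages, then*

$$M(T)\ \ge\ 1-\lambda-\frac1J-\frac{(r+1)J(D+N)}{T}.$$

*(ii) Fix a level and a kind of phase. The probability that the corresponding session begins, has only sound phases, and nevertheless ends is at most $e^{-D/(JN)}$.*

## 4. The Value of a Set of Experts

Let $F_e(h,s)$ be the expected average reward in the next $s$ stages when $e$ is engaged at $h$, and let $G_e(s)=\inf_hF_e(h,s)$. De Farias and Megiddo define the $\tau$-value of $e$ as

$$\mu_e^\tau=\sup_c\inf_s\{G_e(s)+cs^{-\tau}\}.$$

For every $\tau>0$ this equals $\liminf_sG_e(s)$. It is clearly no larger. Conversely, if $G_e(s)\ge x$ for all $s\ge m$, then the choice $c=m^\tau$ shows that $\mu_e^\tau\ge x$. Thus $\max_e\mu_e^\tau$ is the quantity (1).

**Definition 3** *The* collective value *of the experts is the number $\mu^*$ in (2). For $\mu\in[0,1]$, $c\ge0$ and $\tau\in(0,1]$, the class $\mathcal C(\mu,c,\tau)$ consists of the environments in which, for every history $h$, some expert $e$ satisfies*

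$$F_e(h,s)\ge\mu-cs^{-\tau}\qquad\text{for all }s\ge1 .$$

We always have $\mu^*\ge\max_e\mu_e^\tau$.

**Example 1 (Finite state spaces)** Let the environment be a finite Markov decision process and let the experts be stationary policies. Let $\gamma_e(x)$ be the long-run average reward of $e$ from state $x$. Then (1) equals $\max_e\min_x\gamma_e(x)$, whereas $\mu^*=\min_x\max_e\gamma_e(x)$. The two can differ when the experts induce several recurrent classes.

The next example shows that a better analysis of EEE would not suffice. A *run* is a maximal block of consecutive stages with the same action. We put $a_0=0$.

**Example 2 (EEE misses the collective value)** Fix $\delta\in(0,1)$ and an integer $k\ge1+8/\delta$. The actions are $0,\dots,k$, with one expert for each constant action. Action 0 always pays $\delta$. Fix a stage $t_0$ and a sequence $\xi_t\in\{1,\dots,k-1\}$. A run of a nonzero action that starts at stage $t$ is *marked* if $a_t\equiv a_{t-1}+\xi_t\pmod k$. A marked run pays 1 in each of its stages from $t_0$ on. Nonzero actions pay 0 in all other cases.

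Here $\max_e\mu_e^\tau=\delta$ and $\mu^*=1$. Consider EEE with linearly growing phases and any exploration probabilities with $\sum_ip_i=\infty$. There are $t_0$ and $\xi$ for which, with probability at least $1-\delta$, its average reward is at most $\delta$ at the end of every phase (Appendix C.1).

## 5. Performance Bounds Based on the Collective Value

Our main theorem involves only the histories that actually occur. It also lets the time that an expert needs grow with the length of the history. For a function $g$ from the positive integers to themselves, define the random variable

$$V_g=\liminf_{t\to\infty}\ \max_e\ \inf_{s\ge g(t)}F_e(h_t,s).$$

Play arbitrarily in the first seven stages. For $j\ge3$, let *epoch* $j$ consist of the stages $2^j\le t<2^{j+1}$. Restart the Tenure Method in each epoch with

$$m=\max_{t<2^{j+1}}g(t),\qquad J=1+\left\lceil\Big(\frac{2^j}{m\ln j}\Big)^{1/6}\right\rceil,\qquad N=Jm,\qquad D=2JN\ln j. \tag{3}$$

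**Theorem 4** *If $g(t)=o(t/\ln\ln t)$, then in every environment the method with parameters (3) satisfies*

$$\Pr\Big(\liminf_{T\to\infty}M(T)\ge V_g\Big)=1 .$$

If $g(t)\to\infty$, then $V_g\ge\mu^*$ on every play. This gives the following strengthening of Corollary 9 of de Farias and Megiddo (2006).

**Corollary 5** *With $g(t)=\lceil\sqrt t\,\rceil$, in every environment, almost surely*

$$\liminf_{T\to\infty}M(T)\ \ge\ \mu^*\ \ge\ \max_e\mu_e^\tau .$$

For fixed parameters there is a finite-time bound that covers both notions of value.

**Theorem 6** *Let $v$ be either of the following:*

*(a) $v=\max_eG_e(N)$, in an arbitrary environment;*

*(b) for an environment in $\mathcal C(\mu,c,\tau)$, and provided that $K>r$,*

$$v=\mu-\frac{(1-\mu)\ln r+(1+c/\tau)\,m^{-\tau}}{\ln(K/r)} .$$

*Then, with probability at least $1-e^{-D/(JN)}$,*

$$M(T)\ \ge\ v-\frac2J-\frac{(r+1)J(D+N)}{T}\qquad\text{for all }T\ge1 .$$

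By part (a), convergence to the earlier value still takes polynomial time. Suppose that $G_e(s)\ge\mu-cs^{-\tau}$ for one expert and all $s$, with $c>0$ and $\tau$ fixed. For $\epsilon,\beta\in(0,1/2]$, take $N=\lceil(c/\epsilon)^{1/\tau}\rceil$, $J=\lceil1/\epsilon\rceil$ and $D=JN\ln(1/\beta)$. With probability at least $1-\beta$, the average reward is at least $\mu-4\epsilon$ after $O(r\epsilon^{-3-1/\tau}\ln(1/\beta))$ stages. We do not claim that this exponent is optimal.

## 6. The Optimal Rate of Convergence

The rate in part (b) is logarithmic. No method can do better, even if it observes the states and knows $\mu$, $c$, $\tau$ and $T$.

**Theorem 7** *Let $k\ge2$, $T\ge3$ and $v\in(0,1)$, and suppose that*

$$\epsilon=(1-v)\,\frac{\ln k-1/(v\ln T)}{\ln(kT)+v^{-1}\ln\ln T}$$

*is positive. There is a problem with $k+1$ actions, two states and $k$ experts in which every strategy of the agent has $\mathbf E\,M(T)\le v$ in some environment of $\mathcal C(v+\epsilon,2,1)$. The same holds with $k+1$ plain experts.*

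For a given problem, consider the minimax shortfall

$$\inf_{\text{agent}}\ \sup_{\pi\in\mathcal C(\mu,c,\tau)}\big(\mu-\mathbf E\,M(T)\big).$$

Let $\Delta(T,r)$ be its supremum over all problems with $r$ experts.

**Corollary 8** *Fix $\mu\in(0,1)$, $c\ge2$ and $\tau\in(0,1]$. If $T\to\infty$, $r\ge2$ and $\ln r=o(\ln T)$, then*

$$\Delta(T,r)=(1+o(1))\,\frac{(1-\mu)\ln r}{\ln T}.$$

*The Tenure Method attains this with parameters that depend only on $T$ and $r$. For $r\ge3$ plain experts, the upper bound is unchanged and the lower bound holds with $\ln(r-1)$ in place of $\ln r$.*

For plain experts this determines the order for every $r\ge3$, and the leading constant as $r\to\infty$. We have not closed the gap between $\ln(r-1)$ and $\ln r$ for a fixed number of plain experts. In particular, the rate for two plain experts remains open.

## 7. Values That Cannot Be Learned

In (2), the suitable expert may depend on $h$ but not on $s$. This restriction is necessary.

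**Theorem 9** *For every integer $L\ge2$ there is a problem with $L^3+1$ plain experts that has the following property. For every strategy of the agent, there is a deterministic environment in which*

$$\max_eF_e(h,s)\ge1-\frac2L\quad\text{for all }h\text{ and all }s>L,\qquad\text{but}\qquad\mathbf E\liminf_{T\to\infty} M(T)\le\frac2L .$$

The growth condition in Theorem 4 is also sharp.

**Theorem 10** *Suppose that $g(t)\ge\alpha t/\ln\ln t$ for some $\alpha>0$ and all large $t$. Then there is an environment in which every strategy has $\liminf_TM(T)<V_g$ almost surely.*

## Appendix A. Proof of the Performance Bounds

### A.1 Preliminary Analysis

**Lemma 11** *Fix $e$, $h$ and $\mu\in[0,1]$.*

*(i) If $F_e(h,s)\ge\mu$ for all $s\ge m$, then $\Lambda_e(h)\le(1-\mu)\ln K+1$.*

*(ii) If $F_e(h,s)\ge\mu-cs^{-\tau}$ for all $s\ge1$, where $c\ge0$ and $\tau\in(0,1]$, then $\Lambda_e(h)\le(1-\mu)\ln K+cm^{-\tau}/\tau$.*

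**Proof** Put $d(0)=0$. For $s\ge1$, put $d(s)=\min(s,m)$ in case (i) and $d(s)=cs^{1-\tau}$ in case (ii). In both cases,

$$\sum_{n\le s}\mathbf E\,\ell^{(n)}\le(1-\mu)s+d(s)\qquad\text{for all }s.$$

The weights $1/(m+n)$, $1\le n\le N$, are positive and decreasing, and their sum is at most $\ln K$. Summation by parts therefore gives

$$\Lambda_e(h)\le(1-\mu)\ln K+\sum_{n=1}^N\frac{d(n)-d(n-1)}{m+n}.$$

The terms with $n\le m$ total at most $d(m)/m$. The other terms vanish in case (i). In case (ii) they total at most

$$\int_m^\infty \frac{d'(x)}{x}\,dx=\frac{c(1-\tau)}{\tau}\,m^{-\tau}.\qquad\square$$

### A.2 Proof of Theorem 1

Generate all $N$ losses of the chosen expert first, and toss the dismissal coins afterwards. This does not change the law of the phase. Put

$$B_n=1+\lambda(m+n),\qquad q_n=\prod_{i=1}^n\Big(1-\frac{\ell^{(i)}}{B_i}\Big),\qquad q_0=1 .$$

Given the losses, the phase includes its $n$th stage with probability $q_{n-1}$. Moreover,

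$$q_nB_n-q_{n-1}B_{n-1}=q_{n-1}\big(\lambda-\ell^{(n)}\big).$$

Let $X$ be the sum of $\ell_t-\lambda$ over the phase. Summing over $n$ and taking expectations, we get

$$\mathbf E X=B_0-B_N\,\mathbf E q_N. \tag{4}$$

For $\ell\in[0,1]$ and $B>1$,

$$1-\frac{\ell}{B}=\Big(1+\frac{\ell}{B-\ell}\Big)^{-1}\ge e^{-\ell/(B-1)}.$$

Hence

$$q_N\ge\exp\Big(-\frac1\lambda\sum_{n=1}^N\frac{\ell^{(n)}}{m+n}\Big).$$

An expert attaining $\Lambda=\min_e\Lambda_e(h)$ is chosen with probability at least $1/r$. By Jensen's inequality, $\mathbf Eq_N\ge e^{-\Lambda/\lambda}/r$. Since $B_N\ge\lambda mK$, the hypothesis yields

$$B_N\,\mathbf Eq_N\ \ge\ \lambda m\,\frac Kr\,e^{-\Lambda/\lambda}\ \ge\ \lambda m\,e^{1/(\lambda m)}\ \ge\ \lambda m+1=B_0 .$$

By (4), $\mathbf EX\le0$. □

### A.3 Proof of Theorem 2

(i) Consider a session at level $\lambda'\le\lambda$. Its running sum of $\ell_t-\lambda'-1/J$ is at most $D$ whenever one of its phases begins. The sum is therefore at most $D+N$ at every stage of the session. Adding over at most $(r+1)J$ sessions gives

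$$\sum_{t\le T}\ell_t\le(\lambda+1/J)\,T+(r+1)J(D+N).$$

(ii) Let $\theta=1/(JN)$. For a phase of length $\sigma$, define $X$ as in A.2. Since $|X|\le\sigma\le N$, we have $|\theta X|\le1/2$ and $(\theta X)^2\le\theta\sigma/J$. We use the inequality $e^{x-x^2}\le1+x$, valid for $x\ge-1/2$. For a sound phase it gives, conditionally on the past,

$$\mathbf E\,e^{\theta(X-\sigma/J)}\le\mathbf E\,e^{\theta X-(\theta X)^2}\le1+\theta\,\mathbf EX\le1 .$$

Whether a phase is sound is determined when it begins. So the product of the factors $e^{\theta(X-\sigma/J)}$ over the session, stopped before the first unsound phase, is a nonnegative supermartingale that starts at 1. If the session ends with all its phases sound, the product exceeds $e^{\theta D}$. By the maximal inequality, this has probability at most $e^{-\theta D}$. □

### A.4 Proof of Theorem 4

The parameters below are those of epoch $j$. The hypothesis on $g$ gives $\rho_j:=2^j/(m\ln j)\to\infty$. Hence $J\to\infty$ and $K=1+J\to\infty$, and

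$$(r+1)J(D+N)\le3(r+1)J^3m\ln j=O\big(2^j\rho_j^{-1/2}\big)=o(2^j). \tag{5}$$

For rational $x\in(0,1)$, let $\lambda_j(x)$ be the least multiple of $1/J$ that is at least $1-x$. Let $E_j(x)$ be the event that, within epoch $j$, the session of trial phases at that level meets its ending condition although all its phases are sound. By Theorem 2(ii), $\Pr(E_j(x))\le j^{-2}$. By the Borel–Cantelli lemma, almost every play lies in only finitely many $E_j(x)$, for every rational $x$.

Fix such a play. If $V_g=0$ there is nothing to prove. Otherwise take a rational $x$ and a real $\mu$ with $0<x<\mu<V_g$. For all large $j$ and every stage $t$ of epoch $j$, some expert has $F_e(h_t,s)\ge\mu$ for all $s\ge m$. By Lemma 11(i), and because $K\to\infty$, for all large $j$ we have

$$\min_e\Lambda_e(h_t)+\frac1m\ \le\ (1-\mu)\ln K+2\ \le\ (1-x)\ln(K/r).$$

By Theorem 1, every trial phase at level $\lambda_j(x)$ in such an epoch is sound. Hence, for all large $j$, the level in epoch $j$ never exceeds $\lambda_j(x)\le1-x+1/J$.

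By Theorem 2(i) and (5), the first $n$ stages of epoch $j$ then earn at least $nx-o(2^j)$, uniformly in $n\le2^j$. Summing over epochs gives $\liminf_TM(T)\ge x$. Finally, let $x$ increase to $V_g$. □

### A.5 Proof of Theorem 6

We may assume $v>0$. Let $\lambda$ be the least level that is at least $1-v$, so that $\lambda\le1-v+1/J$.

In case (a), every fixed phase of a maximizing expert is sound at level $\lambda$. In case (b), Lemma 11(ii) gives, for every $h$,

$$(1-v)\ln(K/r)=(1-\mu)\ln K+(1+c/\tau)m^{-\tau}\ \ge\ \min_e\Lambda_e(h)+\frac1m .$$

So every trial phase at level $\lambda$ is sound, by Theorem 1.

In either case, Theorem 2(ii) shows that the level ever exceeds $\lambda$ with probability at most $e^{-D/(JN)}$. Theorem 2(i) completes the proof. □

## Appendix B. Proof of Results on the Optimal Rate

### B.1 Preliminary Analysis

We construct a reward profile in which a slump may be followed by a boom. Waiting for the boom will be an exactly fair bet. Conditional on a boom, however, the profile will be better than $v$ on a logarithmic time scale.

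Put $\kappa=v/(1-v)$. Let $Z\in(1,\infty]$ have the law $Q$ given by

$$S(z):=Q(Z>z)=\frac{k-1}{k-z^{-\kappa}}\qquad(z\ge1).$$

Then $Q(Z<\infty)=1/k$. Let $P$ be $Q$ conditioned on $Z<\infty$. Put $Z'=kZ^{1+\kappa}$, and for $z>0$ define

$$x(z)=\begin{cases}0&\text{if }1<z\le Z,\\ 1&\text{if }Z<z\le Z',\\ v&\text{otherwise.}\end{cases}$$

Put $w=k(\ln T)^{1/v}$. Let $\ln U$ be uniform on $[-\ln w,\ln T]$, and let $\omega_1,\omega_2,\dots$ be uniform on $[0,1]$. These variables are independent of each other and of $Z$. For $n\le T$ define

$$y_n=\int_{n-1}^nx(u/U)\,du,\qquad Y_n=\mathbf 1\{\omega_n\le y_n\}.$$

For $n>T$ put $Y_n=1$.

**Lemma 12** *If $Z$ has law $P$, then $\mathbf EY_n\ge v+\epsilon$ for all $n\ge2$, where $\epsilon$ is as in Theorem 7.*

**Proof** Since $v+\epsilon\le1$, we may assume $n\le T$. For every finite $Z$,

$$\int_0^\infty\big(x(z)-v\big)\frac{dz}z=-v\ln Z+(1-v)(\ln k+\kappa\ln Z)=(1-v)\ln k. \tag{6}$$

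For $z\ge1$,

$$P(Z>z)=\frac{(k-1)z^{-\kappa}}{k-z^{-\kappa}}\le z^{-\kappa}.$$

Since $\kappa/(1+\kappa)=v$, it follows that $P(Z'>z)\le(k/z)^v$ for all $z>0$. Thus, for $u\ge1$,

$$\mathbf E\int_{uw}^\infty\big(x(z)-v\big)\frac{dz}z\ \le\ (1-v)\int_w^\infty\Big(\frac kz\Big)^v\frac{dz}z=\frac{1-v}{v\ln T}. \tag{7}$$

Now let $u\in[1,T]$. The variable $u/U$ has density $1/(z\ln(wT))$ on $[u/T,uw]$. Also $x=v$ on $(0,u/T]$. By (6) and (7),

$$\mathbf E\,x(u/U)-v\ \ge\ (1-v)\,\frac{\ln k-1/(v\ln T)}{\ln(wT)}=\epsilon.$$

Integrate over $u\in[n-1,n]$. □

**Lemma 13** *Let $Z$ have law $Q$, or let $Z=\infty$. Let $\sigma\le T$ be a stopping time for $(Y_n)$, possibly using independent randomness. Then $\mathbf E\sum_{n\le\sigma}(Y_n-v)\le0$.*

**Proof** The pair $(\mathbf 1\{\sigma\ge n\},y_n)$ is independent of $\omega_n$, so we may replace $Y_n$ by $y_n$ in the sum. If $Z=\infty$, then $y_n\le v$ and we are done.

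Let $Z$ have law $Q$, and condition on all randomness other than $Z$. Let $\sigma_0$ be the value that $\sigma$ takes when $Z=\infty$, and put $z_0=\sigma_0/U$. For $n\le UZ$, the bits $Y_1,\dots,Y_n$ are the same as when $Z=\infty$. Therefore $\sigma=\sigma_0$ if $Z\ge z_0$, and $\sigma>UZ$ if $Z<z_0$. In both cases,

$$\frac1U\sum_{n\le\sigma}(y_n-v)=\int_0^{\sigma/U}(x(z)-v)\,dz\ \le\ (1-v)(Z'-Z)\,\mathbf 1\{Z<z_0\}-v\big(\min(Z,z_0)-1\big)^+ .$$

If $z_0\le1$, the right side is zero. Otherwise its expectation is

$$\int_1^{z_0}\Big[(1-v)\big(kz^{1+\kappa}-z\big)\big(-S'(z)\big)-vS(z)\Big]dz .$$

Differentiation gives $-S'(z)=\kappa S(z)/(kz^{1+\kappa}-z)$. Since $(1-v)\kappa=v$, the integrand vanishes. □

### B.2 Proof of Theorem 7

*The problem.* The actions are the integers modulo $k+1$, the states are 0 and 1, and $R(a,b)=b$. The *step* of a run that starts at stage $t$ is $a_t-a_{t-1}$. It is nonzero, except possibly for the first run.

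For $d=1,\dots,k$, expert $d$, when engaged at stage $t$, plays $a_{t-1}+d$ forever. Alternatively, take the $k+1$ plain experts that play constant actions. In either family, for every history and every nonzero step, some expert opens a run with that step and never leaves it.

*The environments.* Each run is given an independent sequence of bits $Y_1,Y_2,\dots$. A run of length $\sigma$ that starts at stage $t$ sets

$$b_{t+n}=Y_n\qquad(1\le n\le\sigma), \tag{8}$$

and we put $b_1=0$. Fix a sequence $\xi_t\in\{1,\dots,k\}$. The bits of a run starting at $t$ are generated as in B.1. We draw $Z$ from $P$ if the step equals $\xi_t$, and set $Z=\infty$ otherwise.

Because of the one-stage delay in (8), the conditional law of each state depends only on the preceding history. This defines an environment $\pi_\xi$. Conditional laws after bit strings of probability zero are chosen arbitrarily.

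From any history $h_t$, some expert opens a run with step $\xi_t$. By Lemma 12, its expected reward is at least $v+\epsilon$ in every stage from $t+2$ on. Hence $\pi_\xi\in\mathcal C(v+\epsilon,2,1)$ for every $\xi$.

*The agent's reward.* Draw the $\xi_t$ independently and uniformly. Then $\xi_t$ is independent of the play through stage $t$. Given that play, a run that starts at $t$ with a nonzero step has $Z$ distributed according to $Q$. A run with step zero has $Z=\infty$.

Truncate the runs at stage $T-1$. The length $\sigma$ of each run is a randomized stopping time for its bits. By Lemma 13, the expected payment of the run is at most $v\,\mathbf E\sigma$, conditionally on the play through its starting stage. Summing over starting stages gives

$$\mathbf E\sum_{t\le T}b_t\le v(T-1).$$

So $\mathbf E\,M(T)\le v$ for some fixed $\xi$. □

### B.3 Proof of Corollary 8

For the upper bound, take

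$$m=J=\lceil\ln^2T\rceil,\qquad N=\Big\lfloor \frac{T}{(r+1)J^4}\Big\rfloor,\qquad D=J^2N .$$

Then $\ln(K/r)=(1-o(1))\ln T$ and $m^{-\tau}\to0$. Theorem 6(b) gives

$$\mu-\mathbf E\,M(T)\ \le\ \frac{(1-\mu)\ln r+o(1)}{(1-o(1))\ln T}+\frac4J+e^{-J}.$$

The last two terms are $o(1/\ln T)$.

For the lower bound, let $k=r$, or $k=r-1$ for plain experts. Put

$$\epsilon_0=(1-\mu)\,\frac{\ln k-2/(\mu\ln T)}{\ln(kT)+(2/\mu)\ln\ln T}=(1-o(1))\,\frac{(1-\mu)\ln k}{\ln T}.$$

For large $T$, the number $v=\mu-\epsilon_0$ lies in $[\mu/2,\mu)$. For this $v$, the $\epsilon$ of Theorem 7 is at least $\epsilon_0$. The environment supplied by that theorem therefore lies in $\mathcal C(\mu,c,\tau)$, and it forces a shortfall of at least $\epsilon_0$. □

## Appendix C. Proof of the Remaining Negative Results

### C.1 Proof of the Claim in Example 2

EEE keeps a register $M_e$, initially zero, that holds the average reward obtained with expert $e$. In phase $i$ it picks a uniformly random expert with probability $p_i$. Otherwise it picks an expert with the largest register, breaking ties at random. The $j$th phase of an expert lasts $j$ stages. Since $\sum_ip_i=\infty$, every expert almost surely has infinitely many phases.

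Draw the $\xi_t$ independently and uniformly. Call the registers *calm* if all of them are zero, or if $M_0=\delta>M_a$ for all $a\ne0$. When the registers are calm, a given $a\neq0$ is picked with probability at most $1/(k+1)$.

Let $I_{a,j}$ indicate that the $j$th phase of $a$ begins with calm registers and lies in a marked run. Such a phase either directly follows the previous phase of $a$ or opens a new run. Given the play through the previous phase of $a$, the probability that $I_{a,j}=1$ is thus at most

$$\frac1{k+1}+\frac1{k-1}\le\frac\delta4.$$

By the Azuma–Hoeffding inequality,

$$\Pr\Big(\sum_{i\le j}I_{a,i}\ge\frac{\delta j}2\ \text{ for some }a\ne0\text{ and }j\ge j_0\Big)\le k\sum_{j\ge j_0}e^{-j\delta^2/8}.$$

Choose $j_0$ so that this is at most $\delta/2$. The choices of EEE before stage $t_0$ do not depend on $t_0$. We can therefore choose $t_0$ so that, with probability at least $1-\delta/2$, every expert completes $j_0$ phases before $t_0$.

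Outside the two exceptional events, the registers stay calm. They are calm before $t_0$. If they have been calm so far and $a\neq0$ completes its $j$th phase, where $j>j_0$, then

$$M_a\le\frac{2}{j+1}\sum_{i\le j}I_{a,i}<\delta.$$

At the end of a phase, the overall average reward is a convex combination of the registers, so it is at most $\delta$. Averaging over $\xi$ gives a fixed sequence with the required property. □

### C.2 Proof of Theorem 9

Use the problem of B.2 with $k=L^3$, the plain experts, and the payment rule (8). Fix numbers $\xi_{t,j}\in\{1,\dots,k\}$ for $t\ge1$ and $j\ge0$. For a run that starts at $t$ with step $d$, let $Y_n=1$ exactly when some $j$ satisfies

$$d=\xi_{t,j}\qquad\text{and}\qquad L^j<n\le L^{j+2}.$$

Given $h_t$ and $s>L$, choose $j\ge0$ with $L^{j+1}<s\le L^{j+2}$. The expert that opens a run with step $\xi_{t,j}$ earns at least $s-1-L^j\ge s(1-2/L)$ in $s$ stages.

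Now draw all the $\xi_{t,j}$ independently and uniformly, and truncate the runs at stage $T-1$. A run that starts at $t$, with step $d$ and length $\sigma$, pays at most

$$\sum_{j\ge0}L^{j+2}\,\mathbf 1\{\sigma>L^j\}\,\mathbf 1\{d=\xi_{t,j}\}.$$

The variable $\xi_{t,j}$ affects nothing until this run has lasted more than $L^j$ stages. It is therefore independent of the event that a run starts at $t$, has a given step, and satisfies $\sigma>L^j$. Since $\sum_{j:L^j<\sigma}L^j\le2\sigma$, the expected payment is at most $(2L^2/k)\,\mathbf E\sigma$.

Hence $\mathbf E\,M(T)\le2/L$ for every $T$. By Fatou's lemma, $\mathbf E\liminf_TM(T)\le2/L$ on average over $\xi$, and so for some fixed $\xi$. □

### C.3 Proof of Theorem 10

There is a constant $C$ such that every large epoch $j$ can be cut into at most $C\ln j$ blocks, each of length at most $\frac12\min\{g(t):2^j\le t<2^{j+1}\}$. Choose an integer $q\ge3$ so large that $p=2^{2-q}$ satisfies $2pqC\le1$.

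In each block, independently and regardless of the actions, the environment pays 1 throughout with probability $p$, and 0 throughout otherwise. It pays 0 before the first block. A history reveals nothing about blocks after the current one. So $F_e(h_t,s)\ge p/2$ for all large $t$ and all $s\ge g(t)$, which gives $V_g\ge p/2$.

For large $j$, the $q$ consecutive epochs ending with epoch $j$ pay nothing with probability at least

$$(1-p)^{qC\ln j}\ge e^{-2pqC\ln j}\ge\frac1j.$$

As $j$ ranges over the multiples of $q$, these events are independent. Almost surely, infinitely many of them occur. Each occurrence gives $M(2^{j+1}-1)\le2^{-q}=p/4$. □

## References

R. Arora, O. Dekel, and A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. In *International Conference on Machine Learning*, 2012.

M. G. Azar, A. Lazaric, and E. Brunskill. Regret bounds for reinforcement learning with policy advice. In *ECML PKDD*, 2013.

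D. P. de Farias and N. Megiddo. Combining expert advice in reactive environments. *Journal of the ACM*, 53(5):762–799, 2006.

U. Feige, T. Koren, and M. Tennenholtz. Chasing ghosts: competing with stateful policies. In *IEEE Symposium on Foundations of Computer Science*, 2014.

S. Geulen, B. Vöcking, and M. Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. In *Conference on Learning Theory*, 2010.

J. L. Kelly. A new interpretation of information rate. *Bell System Technical Journal*, 35:917–926, 1956.

J. Poland and M. Hutter. Defensive universal learning with experts. In *Algorithmic Learning Theory*, 2005.

D. Ryabko and M. Hutter. On the possibility of learning in reactive environments with arbitrary dependence. *Theoretical Computer Science*, 405:274–284, 2008.

H. A. Simon. A behavioral model of rational choice. *Quarterly Journal of Economics*, 69:99–118, 1955.
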